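# Expected Improvement Has Optimal Average Cost under Its Own Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is the standard rule for placing evaluations in Bayesian optimization. It is a one-step approximation to an intractable planning problem, and its known guarantees under Matérn priors allow a number of evaluations polynomial in $1/\varepsilon$. We determine the average cost of EI under the prior that defines it. For exact evaluations of a Matérn-type process of smoothness $\nu$ on $[0,1]^d$, EI with its usual stopping rule reaches expected error $\varepsilon$ after $O(\log^{1+d/(2\nu)}(1/\varepsilon))$ evaluations on average. If $\nu>2$, this drops to $O(\log^{d/(2\nu)}(1/\varepsilon))$. For every $d$ and every $\nu\neq2$, we prove matching lower bounds for all adaptive strategies. Planning further ahead can therefore save at most a constant factor.

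## 1 Introduction

Bayesian optimization treats an expensive objective as a draw from a Gaussian process (GP), and uses the posterior to decide where to evaluate it [1, 2]. The best such strategy solves a dynamic program that is out of computational reach. Practice relies on its one-step approximation: evaluate where the *expected improvement* over the best observed value is largest, and stop once this quantity is small [2, 3]. How much the approximation loses is a question as old as the method.

EI is known to converge [4, 5]. For objectives in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel, Bull [6] proved the rate $n^{-\min(\nu,1)/d}$ up to logarithms, and Vazquez and Petit recently obtained the minimax rate $n^{-\nu/d}$ (see [7]). These worst-case results do not settle the question. Draws from the prior lie outside the RKHS, and the minimax rate is already attained by a fixed grid. Under the prior, grids again give polynomial rates [8], and the guarantee of Xie et al. [9] bounds the expected running time of EI by a multiple of the reciprocal stopping threshold.

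Purpose-built algorithms are known to be much faster. For Brownian motion, Calvin et al. [10] achieved every polynomial order. Grill et al. [11] then reached error $\varepsilon$ with probability $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ evaluations on average; exponential convergence is impossible there [12]. For smooth paths and a fixed confidence level, de Freitas et al. [13] gave a nearly exponential rate. All of these methods come with exploration schedules designed for the proof. To our knowledge, no superpolynomial rate has been shown for EI under a prior of finite smoothness.

We find the average cost of EI, and that of the best possible strategy, up to constants (Table 1). The two agree in every dimension and for every smoothness $\nu\ne2$. As a special case, the bound of [11] cannot be improved.

| | $\nu<2$ | $\nu=2$ | $\nu>2$ |
|---|---|---|---|
| EI needs at most | $L^{1+d/(2\nu)}$ | $L^{1+d/4}$ | $L^{d/(2\nu)}$ |
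| every strategy needs at least | $L^{1+d/(2\nu)}$ | $L^{d/4}$ | $L^{d/(2\nu)}$ |

*Table 1: Expected number of evaluations for error $\varepsilon=e^{-L}$, up to constant factors.*

## 2 Background

Let $f$ be a centered GP on $D=[0,1]^d$ with continuous paths and covariance $k$. Our only assumption is that, for some $\nu>0$, **the RKHS $\mathcal H$ of $k$ is the Sobolev space $H^{\nu+d/2}(D)$, with an equivalent norm.** This covers all Matérn kernels. For $d=1$ it also covers the Wiener process and its repeated integrals, started to the left of $0$. We rescale so that $k(x,x)\le1$. The positive constants $c,C$ depend only on $k$ and may change between lines.

A *strategy* picks points $x_1,x_2,\dots$ adaptively, possibly at random, observes each $f(x_t)$ exactly, and halts at a stopping time $\tau\ge1$. Write
$$f^*=\max_D f,\qquad M_t=\max_{i\le t}f(x_i),\qquad G_t=f^*-M_t .$$
Following [11], a strategy is *$\varepsilon$-accurate* if $P(G_\tau>\varepsilon)\le\varepsilon$, and its cost is $E\tau$. Recommending an unevaluated point would save at most one evaluation.

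Let $P_t,E_t$ denote conditioning on the first $t$ evaluations. The posterior is a GP with mean $\mu_t$ and standard deviation $\sigma_t$. The latter depends only on the locations, and we also write it as $\sigma(\cdot\mid x_1,\dots,x_t)$.

*Expected improvement* starts from a fixed $x_1$ and takes $x_{t+1}$ to be a measurably chosen maximizer of
$$\mathrm{EI}_t(x)=E_t(f(x)-M_t)^+ .$$
Let $\eta_t$ be the maximal value. Given a threshold $\lambda=e^{-L}$ with $L\geq 1$, the method stops at $\tau=\min\{t:\eta_t<\lambda\}$. We call the indices $1\le t<\tau$ *steps*.

For $\zeta\sim\mathcal N(0,1)$, put $\chi(z)=E(\zeta-z)^+$. Then $\mathrm{EI}_t=\sigma_t\,\chi((M_t-\mu_t)/\sigma_t)$ where $\sigma_t>0$, and
$$(\mu_t-M_t)^+\le \mathrm{EI}_t\le(\mu_t-M_t)^++\sigma_t,\qquad c\,e^{-(z+2)^2/2}\le\chi(z)\le e^{-z^2/2}\quad(z\ge0).\tag{1}$$
The improvements $I_t=M_{t+1}-M_t$ satisfy $E_tI_t=\eta_t$ and $\sum_tI_t\le G_1$. This gives the elementary bound (cf. [9])
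$$\lambda\,E(\tau-1)\le EG_1\le C.\tag{2}$$

*Dyadic cubes* of level $j$ are the closed subcubes of $D$ in the grid of side $2^{-j}$. A *tree* is a finite set of dyadic cubes that is closed under taking parents. We set $\delta_j=2^{-j\nu}$ for $j\in\mathbb Z$. For any cube $Q$, we write $\delta(Q)=\mathrm{side}(Q)^\nu$ and denote its center by $x_Q$.

On a small cube, the prior is a polynomial plus a remainder of size $\delta(Q)$. To state this, fix a unisolvent set of nodes in $D$ for polynomials of total degree $q=\lfloor\nu\rfloor$. Let $\Pi_Q$ be interpolation at the copy of these nodes in $Q$, and let $\omega_Q(g)=\sup_Q|g-\Pi_Qg|$. Fix also a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $[-1,1]^d$. For dyadic $Q$ of level $j$, let $\psi_Q(x)=\delta_j\psi(2^j(x-x_Q))$.

**Lemma 1.**

(a) *For every cube $Q\subset D$, $E\,\omega_Q(f)\le C\delta(Q)$ and $E_t\,\omega_Q(f-\mu_t)\le C\delta(Q)$.*

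(b) *If the cubes $Q_i\subset D$ have sides $3\cdot2^{-i}$, then $\sum_i(\omega_{Q_i}(h)/\delta_i)^2\le C\|h\|_{\mathcal H}^2$.*

(c) *There is a constant $B$ such that $\|\sum_Qa_Q\psi_Q\|_{\mathcal H}^2\le B\sum_Qa_Q^2$ for all finite sums.*

(d) *If none of $x_1,\dots,x_t$ is interior to the dyadic cube $Q$, then $\sigma_t(x_Q)\ge c\,\delta(Q)$.*

These are routine Sobolev estimates, derived in the supplement. We also use the Cameron–Martin formula, Gaussian concentration and the support theorem for Gaussian measures [14].

## 3 Results

Analyses of optimistic algorithms show that each evaluation is near-optimal, and then count near-optimal cubes [11, 15]. The first half of this plan fails for EI, which compares candidates to $M_t$ and may refine a peak that later proves to be the wrong one. We first count cubes under a general prior. We then bound the time EI spends on premature refinement, sharpen the result for smooth priors, and finish with lower bounds.

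### 3.1 Near-optimal cubes, and how many evaluations they can hold

For $K\ge1$, let $\mathcal N_j(K)$ be the set of level-$j$ cubes with $\max_Qf\ge f^*-K\delta_j$. The union $\mathcal T_J(K)=\bigcup_{j\le J}\mathcal N_j(K)$ is a tree. If $2^{b\nu}\ge K$, the $b$-th ancestor of a cube in $\mathcal N_{b+i}(K)$ lies in $\mathcal N_i(1)$. Hence
$$|\mathcal N_{b+i}(K)|\le2^{bd}|\mathcal N_i(1)|,\qquad|\mathcal T_J(K)|\le CK^{d/\nu}|\mathcal T_J(1)|.\tag{3}$$

**Lemma 2.** *For all $J,m\geq 0$, $P(|\mathcal T_J(1)|\ge m)\le e^{C(J+1)-cm}$. In particular, $\big\||\mathcal T_J(1)|\big\|_r\le C(J+r)$ for $r\ge1$.*

*Proof.* We raise $f$ on a subset of its near-optimal cubes, and show that the subset can be read off from the result. Write $\mathcal T(g)$ for the tree $\mathcal T_J(1)$ of a function $g$.

Choose an integer $b$ with $5\sum_{i\ge1}2^{-ib\nu}\le1$. Color each cube by its level modulo $b$ and its grid coordinates modulo $3$, and fix one color. Within a level, the bumps $\psi_Q$ of this color have disjoint supports. For a set $S$ of cubes of this color and of level at most $J$, put $h_S=5\sum_{Q\in S}\psi_Q$. We claim that every continuous $g$ satisfies
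$$\#\{S:\ S\subset\mathcal T(g-h_S)\}\le2^{J+1}.\tag{4}$$

It suffices to show that $g$ and the set of levels occurring in $S$ determine $S$. Let $j$ be the coarsest of these levels, and $F=\max(g-h_S)$. The finer bumps in $h_S$ sum to a function with values in $[0,\delta_j]$, so $\max g\le F+6\delta_j$. A level-$j$ cube of our color has $\max_Qg\ge F+4\delta_j$ if it is in $S$, and $\max_Qg\le F+\delta_j$ otherwise. It therefore belongs to $S$ exactly if $\max_Qg\ge\max g-2\delta_j$. Subtracting the bumps of level $j$ and repeating proves (4).

Let $\xi_Q$ be the Gaussian linear functional of $f$ associated with $\psi_Q\in\mathcal H$, so that $E\xi_Q\xi_R=\langle\psi_Q,\psi_R\rangle_{\mathcal H}$. By the Cameron–Martin formula and Lemma 1(c),
$$P\big(S\subset\mathcal T(f-h_S)\big)\ge E\Big[\mathbf 1\{S\subset\mathcal T(f)\}\prod_{Q\in S}e^{-5\xi_Q-25B/2}\Big].$$
Summing over $S$ and using (4) gives
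$$E\prod_{Q\in\mathcal T(f)\text{ of the fixed color}}\big(1+e^{-5\xi_Q-25B/2}\big)\le2^{J+1}.\tag{5}$$

It remains to control the $\xi_Q$, for which we use the union bound familiar from greedy lattice animals [16]. There are at most $(e2^d)^n$ trees with $n$ cubes. By Lemma 1(c), any $l$ given variables $\xi_Q$ all exceed $K_0$ with probability at most $e^{-K_0^2l/(2B)}$. Take $K_0$ to be a large constant. Then, outside an event of probability
$$\sum_{n\ge m}(e2^{d+1})^ne^{-K_0^2n/(4B)}\le e^{-m}\qquad(m\ge1),$$
every tree with at least $m$ cubes has $\xi_Q\le K_0$ on at least half of them. If also $|\mathcal T(f)|\ge m$, then for one of the $3^db$ colors the product in (5) is at least $e^{cm}$. Markov's inequality finishes the proof. ∎

The next lemma is a multiscale form of the log-determinant argument of Srinivas et al. [17]. Local polynomials are also used across scales, for a different purpose, by Liu [18].

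**Lemma 3.** *Let $y_1,\dots,y_m\in D$ satisfy $\sigma(y_i\mid y_1,\dots,y_{i-1})\ge u_i>0$.*

(a) *If $y_i\in Q_i\in\mathcal T$ for a tree $\mathcal T$, then $\sum_i\log(u_i/\delta(Q_i))\le C_0(|\mathcal T|+m)$ for a constant $C_0$.*

(b) *If $u_i\in[\delta_J,1]$ and $f^*-f(y_i)\le Ku_i$ for all $i$, then $m\le C|\mathcal T_J(2^\nu K)|$.*

Part (a) is a deterministic statement about $k$. Both parts thus apply to points and trees that depend on $f$.

*Proof.* (a) For $Q\in\mathcal T$, let $Z_Q$ be the integer vector of values $\lfloor f/\delta(Q)\rfloor$ at the nodes of $Q$. Let $p_Q$ be the polynomial interpolating $\delta(Q)Z_Q$. By Lemma 1(a), $E\sup_Q|f-p_Q|\le C\delta(Q)$.

If $Q'$ is the parent of $Q$, then $Z_Q$ differs from the node values of $\lfloor p_{Q'}/\delta(Q)\rfloor$ by an integer vector of bounded expected norm. Such a vector has bounded Shannon entropy, and so does $Z_D$. By the chain rule, $Z=(Z_Q)_{Q\in\mathcal T}$ has entropy at most $C|\mathcal T|$.

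The differential entropy of $(f(y_i))_{i\le m}$ is at least $\sum_i\log u_i$. It is at most the entropy of $Z$ plus the sum of the differential entropies of the variables $f(y_i)-p_{Q_i}(y_i)$. A real variable $X$ has differential entropy at most $\log(2eE|X|)$, so this sum is at most $\sum_i\log(C\delta(Q_i))$.

(b) Let $j$ be the least level with $\delta_j\le u_i$. A level-$j$ cube containing $y_i$ lies in $\mathcal T_J(2^\nu K)$. Enlarge this tree by $b$ generations of descendants, where $b$ is a constant with $b\nu\log2\ge C_0+1$. Apply (a) with cubes $Q_i\ni y_i$ of level $j+b$. ∎

### 3.2 Expected improvement under priors of any smoothness

**Theorem 1.** *For every $\nu>0$, EI with threshold $\lambda=e^{-L}$ satisfies*
$$EG_\tau\le C\lambda^{c}\qquad\text{and}\qquad E\tau\le CL^{1+d/(2\nu)}.$$

The proof compares the uncertainty at the next evaluation with the posterior's own estimate of the remaining error. These are
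$$v_t=\sigma_t(x_{t+1}),\qquad m_t=\inf\{u:P_t(G_t\le u)\ge3/4\}.$$
Call a step *wide* if $v_t\ge m_t$, and *narrow* otherwise.

Since $P_t(f(x)\ge\mu_t(x))\ge1/2$, we have $m_t\ge(\mu_t(x)-M_t)^+$ for all $x$. With $\beta=\sqrt{2L}$, Eq. (1) and $v_t\le1$ show that every step satisfies
$$\max(v_t,m_t)\ge\lambda/2,\qquad\mu_t(x_{t+1})\ge M_t-\beta v_t.\tag{6}$$
Intersecting the events $G_t\le m_t$ and $f(x_{t+1})\ge\mu_t(x_{t+1})$ gives
$$P_t\big(f^*-f(x_{t+1})\le m_t+\beta v_t\big)\ge1/4.\tag{7}$$

Wide steps are thus near-optimal with constant probability, and Lemma 3 will count them. For narrow steps, we show that $\eta_t$ is a sizeable fraction of $m_t$. Fix $p\in(1,2]$ with $p^2\le1+d/(2\nu)$, and let
$$Y_j=\sum_{i=0}^j2^{-(j-i)\nu/p}\,|\mathcal N_i(2)|\ \ge1 .$$
We say that $m_t$ has *level* $j\ge1$ if $\delta_{j+1}<m_t\le\delta_j$, and level $0$ if $m_t>\delta_1$.

**Lemma 4.** *If $m_t$ has level $j$, then $\eta_t\ge c\,\delta_j/(E_tY_j)^p$.*

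*Proof.* We may assume $\eta_t\le\delta_{j+1}/2$. Put $r=f-\mu_t$ and $\Delta=M_t+\delta_{j+1}-\mu_t$. By (1), $\Delta\ge\delta_{j+1}/2$ everywhere. Since $m_t>\delta_{j+1}$,
$$P_t\big(r(x)>\Delta(x)\text{ for some }x\big)\ge1/4.\tag{8}$$
Partition $D$ into $A_j=\{\Delta\le\delta_j\}$ and the sets $A_i=\{\delta_{i+1}<\Delta\le\delta_i\}$ for integers $i<j$. On each $A_i$ we have $\delta_{i+1}/2\le\Delta\le\delta_i$.

*Covering $A_i$.* Let $1\le i\le j$ and $x\in A_i$. With posterior probability at least $1/4$, both $f(x)\ge\mu_t(x)\ge M_t-\delta_i$ and $G_t\le m_t\le\delta_i$. Each level-$i$ cube meeting $A_i$ therefore lies in $\mathcal N_i(2)$ with probability at least $1/4$. So there are at most $4E_t|\mathcal N_i(2)|$ such cubes. For $i\le0$, we cover $A_i$ by the single cube $D$.

*The variance on $A_i$.* The function $\chi(z)/z$ decreases from $\infty$ to $0$ on $(0,\infty)$. Define $z_i$ by
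$$\chi(z_i)/z_i=2\eta_t/\delta_{i+1}.$$
The right side is at most $1$, so $z_i\ge c$. Since $\sigma_t\chi(\Delta/\sigma_t)\le\mathrm{EI}_t\le\eta_t$, we have $\sigma_t\le\Delta/z_i$ on $A_i$.

*The contribution of one cube.* Split a covering cube into at most $C(1+z_i)^{d/\nu}$ dyadic cubes $R$ with $\delta(R)\le\delta_i/z_i$. By Lemma 1(a), $E_t\omega_R(r)\le C\delta_i/z_i$. Hence $\Pi_Rr(x)$ has standard deviation at most $C\delta_i/z_i$ for $x\in R\cap A_i$.

We can write $\Pi_Rr(x)=\langle w(x),Z\rangle$ with $Z$ standard normal of bounded dimension. Then $|w(x)|$ is this standard deviation, so $E_t\sup_{R\cap A_i}|r|\le C\delta_i/z_i$.

On $R\cap A_i$, the process $z_ir/\Delta$ thus has variance at most $1$ and expected supremum at most $C$. By Gaussian concentration, the covering cube contributes to (8) at most
$$C(1+z_i)^{d/\nu}e^{-((z_i-C)^+)^2/2}\le C\big(\chi(z_i)/z_i\big)^{1/p}\le C(\eta_t/\delta_i)^{1/p}.$$
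The first inequality uses (1) and $p>1$.

We now sum over cubes and over $i$. The terms with $i\le0$ form a geometric series, and we obtain $1/4\le C(\eta_t/\delta_j)^{1/p}E_tY_j$. ∎

**Lemma 5.** *Let $n\ge1$ and $J\geq 0$. Among the steps $t\ge n$ with $\max(v_t,m_t)\ge\delta_J$, let $N^{\rm wide}$ and $N^{\rm narrow}$ count those of either kind. Then*
$$E_nN^{\rm wide}\le C\,E_n\big|\mathcal T_J(2^\nu(\beta+1))\big|,\qquad E_nN^{\rm narrow}\le C\,E_n\big[G_1+|\mathcal T_J(2)|^{p^2}\big].$$

*Proof.* By (7), $E_nN^{\rm wide}$ is at most four times the expected number of the counted wide steps with $f^*-f(x_{t+1})\le(\beta+1)v_t$. Discarding observations only increases conditional variances. Lemma 3(b) therefore applies to these points, with the numbers $v_t$ in the role of the $u_i$. This proves the first bound.

For the second, fix $j\le J$. Let $\mathcal S_j$ be the set of narrow steps $t\ge n$ for which $m_t$ has level $j$. These have $v_t\le\delta_j$, which implies
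$$E_t\min(I_t,\delta_j)\ge c\min(\eta_t,\delta_j).\tag{9}$$
Indeed, if $\mu_t(x_{t+1})>M_t$, then (1) gives $P_t(I_t\ge\eta_t)\ge P(\zeta\ge1)$. Otherwise, the inequality $\chi(z+1)\le e^{-1/2}\chi(z)$ for $z\ge0$ gives $E_t(I_t-\delta_j)^+\le e^{-1/2}\eta_t$.

Define
$$V_j=\sum_{t\in\mathcal S_j}\min(I_t/\delta_j,1),\qquad W_j=\sup_{t\ge n}(E_tY_j)^p .$$
Whether $t\in\mathcal S_j$ is known at time $t$. So (9) and Lemma 4 give $E_n|\mathcal S_j|\le CE_n[W_jV_j]$. For $j=0$ we have $W_0=1$ and $V_0\le G_1$.

For $j\ge1$, divide $\mathcal S_j$ into blocks. A block starting at time $t_0$ consists of all $t\in\mathcal S_j$ with $t\ge t_0$ and $M_t\le M_{t_0}+\delta_j$. It contributes at most $2$ to $V_j$. A further block requires $G_{t_0}>\delta_j\ge m_{t_0}$, which has probability at most $1/4$ under $P_{t_0}$. The number of blocks therefore has a geometric tail, and every conditional moment of $V_j$ is bounded uniformly in $j$.

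Hölder's inequality, $W_j\ge1$ and Doob's $L^{p^2}$ inequality now yield
$$E_n|\mathcal S_j|\le C(E_nW_j^p)^{1/p}\le CE_nW_j^p\le CE_nY_j^{p^2}.$$
Finally, $\sum_{j\le J}Y_j^{p^2}\le(\sum_{j\le J}Y_j)^{p^2}\le C|\mathcal T_J(2)|^{p^2}$. ∎

*Proof of Theorem 1.* Take the least $J$ with $\delta_J\le\lambda/2$, so that $J\le CL$. By (6), Lemma 5 with $n=1$ counts every step. Eq. (3) and Lemma 2 give
$$E\tau\le C(\beta^{d/\nu}L+L^{p^2})\le CL^{1+d/(2\nu)}.$$

For the error, let $\alpha=\min(\nu,1)/2$. The $\alpha$-Hölder constant of $f$ has finite mean (Supplement A). For a grid $X$ of mesh $h$,
$$G_\tau\le(f^*-\max_Xf)+\sum_{x\in X}(f(x)-M_\tau)^+ .$$
Since $\eta_\tau<\lambda$, we get $EG_\tau\le C(h^\alpha+h^{-d}\lambda)$. Choose $h=\lambda^{1/(d+\alpha)}$. ∎

### 3.3 A faster rate for twice differentiable priors

When $\nu>2$, the objective falls off quadratically from its maximum, while interpolation errors shrink faster than quadratically. This removes a full factor of $L$. For $d<2\nu$, it means that EI passes through the $\Theta(L)$ spatial scales in $o(L)$ steps.

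**Theorem 2.** *If $\nu>2$, EI with threshold $e^{-L}$ satisfies $E\tau\le CL^{d/(2\nu)}$.*

Let $\mathcal G_\kappa$ be the event that some maximizer $x^*$ satisfies $f(x)\le f^*-\kappa|x-x^*|^2$ for all $x\in D$. Supplement B shows that
$$P(\mathcal G_\kappa^c)\le C\kappa\qquad(0<\kappa\le1).\tag{10}$$

*Proof.* By (2), we may assume that $L$ is large. Put $a=\exp(-\log^2L)$. Call a step *coarse* if $\max(v_t,m_t)\ge a$, and *fine* otherwise.

**Coarse steps.** We first show that
$$E|\mathcal T_J(K)|\le C(K^{d/\nu}+J)\qquad\text{for all }J\text{ and }K\geq1.\tag{11}$$
Let $\gamma=\nu/2-1>0$, and let $b$ be the least integer with $2^{b\nu}\ge K$. The levels below $b$ hold at most $2^{bd}$ cubes.

Consider level $b+i$, and put $\kappa=2^{-i\gamma}$. On $\mathcal G_\kappa$, every cube of $\mathcal N_{b+i}(K)$ meets the ball of radius $(\delta_i/\kappa)^{1/2}$ around $x^*$. There are at most $C+C2^{bd}2^{-id\gamma/2}$ such cubes. By (3), (10), Lemma 2 and Cauchy–Schwarz, the event $\mathcal G_\kappa^c$ contributes at most $C2^{bd}(i+1)2^{-i\gamma/2}$ to the expectation. Summing over $i$ proves (11).

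Now apply Lemma 5 with the least $J$ such that $\delta_J\le a$. The expected number of coarse steps is at most $C(\beta^{d/\nu}+\log^8L)\le CL^{d/(2\nu)}$.

**Sharp indices.** From now on, let $J$ be the least level with $\delta_J\le\lambda^2$. Call an index $t\ge1$ *sharp* if, for some $u\in[\lambda^2,a]$,
$$\sigma_{t-1}(x_{t+1})\ge u\qquad\text{and}\qquad f^*-f(x_{t+1})\le L^5u .$$
Here $\sigma_0$ is the prior standard deviation. We claim that the expected number of sharp indices is $O(\log L)$. We treat even and odd indices separately, so that Lemma 3 applies to the points $x_{t+1}$.

Define $\theta>0$ by $\nu(\frac12-\theta)=1+\theta$, and put $\kappa=a^\theta$. For large $L$ we have $L^5\le a^{-\theta}$. On $\mathcal G_\kappa$, a sharp point thus lies within $u^{1/2-\theta}$ of $x^*$. Place it in a dyadic cube $Q$ whose side is between half this bound and the bound itself. Then $\delta(Q)\le u^{1+\theta}$ and $\mathrm{dist}(Q,x^*)\le2\,\mathrm{side}(Q)$.

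Suppose that $m$ sharp points of one parity have $u\in[w^2,w]$, where $w\le a$. All cubes of level at most $C\log(1/w)$ with $\mathrm{dist}(Q,x^*)\le2\,\mathrm{side}(Q)$ form a tree of size $O(\log(1/w))$. Lemma 3(a) gives
$$m\theta\log(1/w)\le C\log(1/w)+C_0m,$$
so $m\le C$ for large $L$. Since $O(\log L)$ such intervals cover $[\lambda^2,a]$, the claim holds on $\mathcal G_\kappa$.

In general, Lemma 3(b) and (3) bound the number of sharp indices by $CL^{5d/\nu}|\mathcal T_J(1)|$. The event $\mathcal G_\kappa^c$ therefore contributes at most $CL^{1+5d/\nu}a^{\theta/2}\le C$ to the expectation. This proves the claim.

**Fine steps.** A fine wide step is sharp with posterior probability at least $1/4$, by (7) with $u=v_t$. Among the fine narrow steps $t$, we set aside three kinds.

1. Those with $t=1$, or for which step $t-1$ is coarse. Their number is at most one plus the number of coarse steps.

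2. Those with $|f(x_t)-\mu_{t-1}(x_t)|>\beta v_{t-1}$. Their expected number is at most $2\lambda E(\tau-1)\le C$, by (2).

3. Those with $m_t>L^3\eta_t$. By Lemma 4, these occur only on the event $\mathcal E=\{\sup_tE_t|\mathcal T_J(2)|\ge cL^{3/2}\}$. Lemma 2, (3) and Doob's inequality, applied to an exponential moment, give $P(\mathcal E)\le\lambda^2$ for large $L$. Each step has $E_tI_t\ge\lambda$, so their expected number is at most $\lambda^{-1}E[G_1\mathbf 1_{\mathcal E}]\le C$.

Consider any other fine narrow step. Write $v=v_{t-1}<a$ and $v'=\sigma_{t-1}(x_{t+1})$. Because $x_t$ maximized $\mathrm{EI}_{t-1}$, Eq. (1) gives
$$\mu_{t-1}(x_{t+1})\le M_{t-1}+\eta_{t-1}\le\max\{M_{t-1},\mu_{t-1}(x_t)\}+v\le M_t+(\beta+1)v .$$
Observing $f(x_t)$ moves the mean at $x_{t+1}$ by at most $\beta v'$. Using (1) again, $\eta_t\le(\beta+1)(v+v')$. Hence
$$\max(v,v')\ge m_t/L^4\ge\lambda^2 .$$

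If $v'\ge m_t/L^4$, then (7) shows that $t$ is sharp, with $u=m_t/L^4$, with posterior probability at least $1/4$.

Otherwise $v\ge m_t/L^4$. By (6) at time $t-1$, we have $M_t-f(x_t)=(M_{t-1}-f(x_t))^+\le2\beta v$. With posterior probability at least $3/4$,
$$f^*-f(x_t)\le m_t+2\beta v\le L^5v .$$
In that case $t-1$ is sharp, with $u=v$.

All these classifications are known at time $t$. So the expected number of fine steps not set aside is at most eight times the expected number of sharp indices, which is $O(\log L)$. ∎

### 3.4 Matching lower bounds for all strategies

A strategy can only stop once it has excluded hidden peaks. This forces about $L^{d/(2\nu)}$ evaluations into each cube $R$ on which $f$ stays within $O(\delta(R))$ of its maximum. For $\nu<2$, there is such a cube at a constant fraction of all scales.

**Theorem 3.** *Let $L=\log(1/\varepsilon)$. Every $\varepsilon$-accurate strategy has $E\tau\ge cL^{d/(2\nu)}$. If $\nu<2$, it has $E\tau\ge cL^{1+d/(2\nu)}$.*

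*Proof.* We may assume that $L$ is large and that $\tau$ is finite almost surely. Put $z=\sqrt L/2$, so that $P(\zeta>z)>\sqrt\varepsilon$. By Markov's inequality, $P_\tau(G_\tau>\varepsilon)\le\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. On this event,
$$\mu_\tau(x)+z\sigma_\tau(x)\le M_\tau+\varepsilon\qquad\text{for all }x.$$

Let $J=\lfloor c_0L\rfloor$, with $c_0$ so small that $\delta_J\ge\varepsilon$ and $2^{dJ}e^{-z^2/8}\to0$. By a union bound under the posterior, with probability $1-o(1)$ we also have $f\le\mu_\tau+z\sigma_\tau/2$ at the centers of all dyadic cubes of level at most $J$. We work on the intersection of the two events. By Lemma 1(d), any such cube without an interior evaluation satisfies
$$f^*-f(x_Q)\ge z\sigma_\tau(x_Q)/2-\varepsilon\ge c_1z\,\delta(Q).\tag{12}$$

Fix a constant $K$. Call a dyadic cube $R$ *flat* if its level is at most $J/2+1$ and $f\ge f^*-K\delta(R)$ on $R$. Let $b=O(\log L)$ be the largest integer with $c_1z2^{-b\nu}>K$. By (12), each of the $2^{bd}$ cubes $b$ levels below a flat cube has an interior evaluation. So every flat cube has at least $c_KL^{d/(2\nu)}$ interior evaluations.

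For large $K$, the cube $D$ is flat with probability at least $1/2$. This proves the first bound.

Now let $\nu<2$, so that $\Pi_Qf$ is affine, and put $n=\lfloor J/2\rfloor$. Consider a chain $Q_3\supset\dots\supset Q_{n+1}$ of dyadic cubes meeting $[\frac14,\frac34]^d$, with $Q_i$ of level $i$. The concentric triples $3Q_i$ lie in $D$. By Lemma 1(a) and (b), the seminorm
$$\sum_{i=3}^n\omega_{3Q_i}(f)/\delta_i$$
has mean at most $Cn$ and is $C\sqrt n$-Lipschitz along $\mathcal H$. There are at most $2^{d(n+1)}$ chains. By Gaussian concentration, for a large constant $K_1$, all these sums are at most $K_1n$ with probability $1-o(1)$.

Since $\mathcal H$ is dense in $C(D)$, the law of $f$ has full support. So $f$ has a maximizer $x^*\in[\frac14,\frac34]^d$ with a fixed positive probability. Take a chain containing $x^*$. At least $n/2-2$ of its indices satisfy $\omega_{3Q_i}(f)\le2K_1\delta_i$.

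For such an index and $x\in Q_i$, the reflected point $x'=2x^*-x$ lies in $3Q_i$. Affine functions have vanishing second differences, so
$$f(x)\ge2f(x^*)-f(x')-4\omega_{3Q_i}(f)\ge f^*-8K_1\delta_i .$$
For each such $i$, choose a child of $Q_i$ other than $Q_{i+1}$. These cubes have disjoint interiors, and are flat for $K=2^{\nu+3}K_1$. Hence $\tau\ge cnL^{d/(2\nu)}$ with probability bounded away from zero. ∎

## 4 Consequences

Let $\Gamma(\varepsilon)$ denote $\log^{1+d/(2\nu)}(1/\varepsilon)$ if $\nu<2$, and $\log^{d/(2\nu)}(1/\varepsilon)$ if $\nu>2$. There are three common ways to set the goal of an optimizer.

**Fixed accuracy.** By Theorem 1, a threshold polynomial in $\varepsilon$ gives $EG_\tau\le\varepsilon^2$, which makes EI $\varepsilon$-accurate. For $\nu\ne2$, its cost and the least cost of any $\varepsilon$-accurate strategy are then both of order $\Gamma(\varepsilon)$. The same holds under the requirement $EG_\tau\le\varepsilon$, since this implies $\sqrt\varepsilon$-accuracy.

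Standard Brownian motion plus an independent normal constant satisfies our assumption with $\nu=\frac12$. One evaluation at $0$ reveals the constant. Theorem 3 therefore shows that the $\log^2(1/\varepsilon)$ bound of Grill et al. [11] is optimal.

**A price per evaluation.** If each evaluation costs $\rho\le1/e$, the Bayes-optimal strategy minimizes $E[G_\tau+\rho\tau]$, as in [9].

**Corollary 1.** *Let $\nu\ne2$. There is a constant $A$ such that, for every $\rho\le1/e$, EI with threshold $\rho^A$ attains the minimum of $E[G_\tau+\rho\tau]$ up to a constant factor. This minimum is of order $\rho\,\Gamma(\rho)$.*

*Proof.* Theorems 1 and 2 give the upper bound. A strategy with $EG_\tau>\sqrt\rho$ has risk at least $c\rho\,\Gamma(\rho)$. Any other strategy is $\rho^{1/4}$-accurate, and Theorem 3 applies. ∎

**A fixed budget.** Without stopping, EI has no tuning parameter, and its error decays faster than any power of $n$.

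**Corollary 2.** *For every $\nu>0$, EI satisfies $EG_n\le C\exp(-c\,n^{2\nu/(4\nu+d)})$.*

*Proof.* Fix $L\ge1$, with $\tau$ and $J$ as in the proof of Theorem 1. Lemma 5 gives $E_t(\tau-t)^+\le C_1E_tU$ for all $t\geq1$, where
$$U=G_1+|\mathcal T_J(2)|^{p^2}+|\mathcal T_J(2^\nu(\beta+1))| .$$
By (3) and Lemma 2, $\|U\|_L\le CL^{1+d/(2\nu)}$. By Doob's inequality, $\sup_tE_tU\le e\|U\|_L$ except with probability $e^{-L}$.

From any time at which $E_tU\le e\|U\|_L$, the method stops within $n_0=\lceil2eC_1\|U\|_L\rceil$ further steps with conditional probability at least $1/2$. Hence
$$P(\tau>1+\lceil L\rceil n_0)\le e^{-L}+2^{-L}.$$
For large $n$, take $L=c\,n^{2\nu/(4\nu+d)}$ and use $EG_n\le EG_\tau+\|G_1\|_2P(\tau>n)^{1/2}$. ∎

**Some observations.** The exponent in Corollary 2 is not claimed to be optimal; our optimality statements concern the expected number of evaluations. At $\nu=2$, a factor $\log(1/\varepsilon)$ remains between our bounds. The commonly used values $\nu=\frac12,\frac32,\frac52$ are all covered. The constants depend on the kernel and the dimension, and the proofs make no attempt to keep them small.

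## 5 Conclusions

We determined the average cost of noise-free Bayesian optimization under Matérn-type priors of every smoothness $\nu\ne2$, and showed that expected improvement attains it. The cost is polylogarithmic in the accuracy, and its exponent drops by one as $\nu$ crosses $2$. In this setting, lookahead and designed exploration schedules can improve on the greedy rule only by a constant factor.

The analysis assumes a known prior, exact evaluations and exact maximization of the acquisition function. It remains open whether optimality survives the estimation of kernel parameters, what the exact cost is at $\nu=2$, and what the sharp fixed-budget rate of EI is.

---

# Supplementary Material

## A Local structure of the prior

We prove Lemma 1. Let $s=\nu+d/2$, and let $F$ be the stationary process with spectral density $(1+|w|^2)^{-s}$. On $D$, its RKHS is $H^s(D)$. By Aronszajn's inclusion theorem [19], a multiple of its covariance minus $k$ is positive semi-definite.

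A multiple of $F$ is thus distributed as $f$ plus an independent centered GP. Likewise, for fixed locations, $f$ is the sum of the independent processes $f-\mu_t$ and $\mu_t$. By Jensen's inequality, it suffices to bound expected seminorms of $F$. This also transfers the integrability of Hölder constants of order below $\min(\nu,1)$, which holds for $F$ by Kolmogorov's criterion.

The operator $\Pi_Q$ is uniformly bounded in the supremum norm and reproduces polynomials of degree $q$. If $Q$ has side comparable to $2^{-i}$, Taylor's theorem gives
$$\omega_Q(g)\le C\min\Big\{\sup_Q|g|,\ \ 2^{-i(q+1)}\max_{|\alpha|=q+1}\sup_Q|\partial^\alpha g|\Big\}.\tag{13}$$

**(a)** Split $F=\sum_{l\ge0}F_l$ into the frequency bands $|w|\le1$ and $2^{l-1}<|w|\le2^l$. Each derivative $\partial^\alpha F_l$ has standard deviation at most $C_\alpha2^{l(|\alpha|-\nu)}$. By Sobolev embedding after rescaling, its supremum over a cube of side $2^{-l}$ obeys the same bound in every $L^r(P)$, with a constant depending on $r$.

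For $l\le i$, the second bound in (13) gives
$$E\omega_Q(F_l)\le C\delta_i2^{-(i-l)(q+1-\nu)}.$$
For $l>i$, cover $Q$ by $C2^{(l-i)d}$ cubes of side $2^{-l}$ and use the first bound. With a fixed $r>\max(1,d/\nu)$,
$$E\omega_Q(F_l)\le C\delta_i2^{-(l-i)(\nu-d/r)}.$$
Since $q+1>\nu$, both bounds sum over $l$ to $O(\delta_i)$.

**(b)** Extend $h$ to $H^s(\mathbb R^d)$ and split it into the same bands. Cauchy–Schwarz in the Fourier domain gives $\sup|\partial^\alpha h_l|\le C2^{l(|\alpha|-\nu)}\|h_l\|_{H^s}$. By (13),
$$\omega_{Q_i}(h)/\delta_i\le C\sum_l2^{-c|i-l|}\|h_l\|_{H^s}.$$
Now apply Young's convolution inequality in $\ell^2$.

**(c)** Let $g_j$ be the level-$j$ part of the sum, and let $b_j$ be the Euclidean norm of its coefficients. The bumps of one level have bounded overlap, so
$$\|g_j\|_{H^r(\mathbb R^d)}\le C_r2^{j(r-s)}b_j$$
for integers $r\ge0$. Interpolation extends this to real $r\ge0$. For $i\le j$,
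$$|\langle g_i,g_j\rangle_{H^s}|\le\|g_i\|_{H^{2s}}\|g_j\|_{L^2}\le C2^{-(j-i)s}b_ib_j .$$
Summing over $i,j$ and restricting to $D$ proves the claim.

**(d)** Let $Q$ have level $j$. The function $x\mapsto\delta_j\psi(2^{j+2}(x-x_Q))$ has $\mathcal H$-norm at most $C$, by the same scaling, and vanishes at $x_1,\dots,x_t$. The claim follows from the standard identity
$$\sigma_t(x)=\sup\{h(x):\|h\|_{\mathcal H}\le1,\ h(x_1)=\dots=h(x_t)=0\}.\qquad∎$$

## B Quadratic growth at the maximum

We prove (10) by a contact-set argument in the style of Alexandrov, Bakelman and Pucci (see [20]).

Linear functions belong to $\mathcal H$. Hence $f(x)$ is distributed as $g(x)+\langle Z,x\rangle$, where $g$ is a continuous GP and $Z$ is an independent, nondegenerate, isotropic Gaussian vector with density $\phi$. Condition on $g$. Let $\mathcal Z$ be the closed set of values of $Z$ for which $\mathcal G_\kappa$ holds.

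For $v\in\mathbb R^d$, choose a maximizer $x_v\in D$ of $g(x)+\langle v,x\rangle+\kappa|x|^2$, and put $z(v)=v+2\kappa x_v$. Rearranging the inequality that defines $x_v$ gives
$$g(x)+\langle z(v),x\rangle\le g(x_v)+\langle z(v),x_v\rangle-\kappa|x-x_v|^2\qquad(x\in D).$$
So $z(v)\in\mathcal Z$ for every $v$.

Comparing the maximizers for $v$ and $v'$ gives $\langle v-v',x_v-x_{v'}\rangle\ge0$, and therefore $|z(v)-z(v')|\ge|v-v'|$. The map $z$ thus has a $1$-Lipschitz inverse on its image, and does not decrease outer Lebesgue measure. It also moves each point by at most $2\kappa\sqrt d$.

Let $\phi_\kappa(v)=\inf_{|w|\le2\kappa\sqrt d}\phi(v+w)$. For each $y>0$, the set $\mathcal Z\cap\{\phi>y\}$ contains the image of $\{\phi_\kappa>y\}$ under $z$, and so has at least the measure of the latter set. Integrating over $y$,
$$P(Z\in\mathcal Z\mid g)\ge\int\phi_\kappa(v)\,dv\ge1-C\kappa\qquad(0<\kappa\le1).\qquad∎$$
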